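\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{When Forecast Combination Selects the Worst Forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AFTER methods weight each candidate forecaster by a predictive likelihood whose scale is estimated from that forecaster's past errors. The $t$- and $g$-AFTER were introduced because the older $L_2$- and $L_1$-AFTER are not designed for Student's $t_\nu$ errors. We ask what the older methods do under such errors. For candidates with bounded i.i.d.\ deviations from the truth, we give the answer for every $\nu>0$: the methods can reverse the ranking of the candidates. For $1<\nu<2$, the $L_2$-AFTER asymptotically puts all its weight on either the best or the worst candidate, with positive probabilities that depend on $\nu$ alone. Under Cauchy errors it prefers the worse of any two candidates with limiting probability above one half. Under $t_{1/2}$ errors the $L_1$-AFTER converges almost surely to the worst candidate. For lighter tails we find the exact asymptotic probability of a reversal. In particular, the cumulative excess risk of the $L_2$-AFTER is bounded if and only if $\nu>4$, and it is asymptotic to an explicit multiple of $\sqrt n$ under $t_3$ errors.
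\end{abstract}

\section{Introduction}

A basic requirement on an adaptive forecast combination method is that it should eventually find a candidate that is steadily more accurate than all the others. The AFTER scheme of Yang (2004) pursues this goal by exponential re-weighting. Its standard versions are the $L_2$-AFTER (Zou and Yang, 2004), built on the normal likelihood, and the $L_1$-AFTER (Wei and Yang, 2012), built on the double-exponential likelihood. Their risk bounds require tails that decay at least exponentially.

Cheng, Wang and Yang (2015) proposed the $t$-AFTER and the $g$-AFTER for Student's $t$ errors. They proved risk bounds for these methods, and used simulations to show that the older ones lose accuracy. This leaves open what goes wrong with the older methods. One might expect that outliers inflate the scale estimates, so that the weights learn slowly or become noisy. We show that the weights can instead move systematically toward the least accurate candidate.

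Let $p\in\{1,2\}$, let the errors be $t_\nu$, and put $\beta=\nu/p$. Table 1 summarizes our results for the $L_p$-AFTER. Each growth rate in the table is obtained with its exact constant.

\begin{table}[ht]
\centering
\caption{The $L_p$-AFTER under $t_\nu$ errors, with $\beta=\nu/p$}
\small
\begin{tabular}{l|l|l}\hline
Range & Weights at time $n$ & Cumulative excess risk\\ \hline
$\beta>2$ & on a wrong candidate with probability $\asymp n^{1-\beta}$ & bounded\\
$\beta=2$ & the same & $\log n$\\
$1<\beta<2$ & the same & $n^{2-\beta}$\\
$\beta=1$ & on the worst with probability $\sim1.2097\ldots/\log n$ & $n/\log n$\\
$1/2<\beta<1$ & on the best or on the worst, at random & $n$\\
$\beta=1/2$, $p=2$ & favor the worse of any pair more often than not & $n$\\
$\beta=1/2$, $p=1$ & converge to the worst almost surely & $n$\\
$\beta<1/2$ & freeze at a random interior point & depends on that point\\ \hline
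\end{tabular}
\end{table}

The closest earlier work concerns prequential plug-in likelihoods (Dawid, 1984), of which the AFTER weights are an instance. Gr\"unwald and de Rooij (2005) showed that misspecification changes the coefficient of $\log n$ in the redundancy of a plug-in code, assuming four moments of the sufficient statistic. De Rooij and Gr\"unwald (2005) found experimentally that this harms model selection. A term of order $\log n$ cannot overturn a gap of order $n$ between two candidates. In our setting the cost of plugging in competes with that gap and can dominate it. Gr\"unwald and van Ommen (2017) exhibited a different inconsistency, for Bayesian regression under heteroskedasticity.

There is also recent work on heavy tails in related problems. Frederiksen, Matsui and Pedersen (2026) derived stable limits for tests of predictive ability. Moulin, Esposito and van der Hoeven (2025) and Shibukawa and Ito (2026) studied the regret attainable in prediction with expert advice under heavy-tailed losses. These papers do not treat likelihood weights with estimated scales. To our knowledge, the reversal of the ranking and its limit laws are new.

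Section 2 gives the setting and the results for the $L_2$- and $L_1$-AFTER. Section 3 contrasts them with the $t$- and $g$-AFTER, and section 4 concludes. All proofs are collected in the appendix.

\section{$L_2$-AFTER and $L_1$-AFTER}

\subsection{Problem Setting}

We observe $y_i=m_i+\epsilon_i$ for $i\ge1$, where $m_i$ is the conditional center of $y_i$. There are $J\ge2$ candidate forecasts $\hat y_{i,j}$, with deviations $u_{i,j}=m_i-\hat y_{i,j}$. Write $u_i=(u_{i,1},\dots,u_{i,J})$. From time $i_0$ on, a method chooses a weight vector $W_i$ in the simplex and forecasts $\hat y_i=\sum_jW_{i,j}\hat y_{i,j}$. The initial weights $w_j$ are positive. The vertices of the simplex are $\ee_1,\dots,\ee_J$.

\subsection{The Two Methods}

Put
\[
X_{i,j}=|y_i-\hat y_{i,j}|^p,\qquad S_{i,j}=\sum_{l\le i}X_{l,j},\qquad
\hat s_{i,j}=\Big(\frac{S_{i-1,j}}{i-1}\Big)^{1/p}.
\]
Thus $\hat s_{i,j}$ is the mean absolute error for $p=1$. For $p=2$ it is the root mean squared error; that is, we take the sample standard deviation about zero. The $L_p$-AFTER uses
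\[
W_{n+1,j}\propto w_j\prod_{i=i_0}^n\frac1{\hat s_{i,j}}
\exp\Big(-\frac{X_{i,j}}{p\,\hat s_{i,j}^{\,p}}\Big).
\]
Equivalently, $W_{n+1,j}\propto w_je^{-L_{n,j}/p}$, where $k_0=i_0-1$ and
\begin{equation}\label{eq:L}
L_{n,j}=\sum_{i=k_0}^{n-1}\Big(\log S_{i,j}+\frac{iX_{i+1,j}}{S_{i,j}}\Big).
\end{equation}
Let $\psi(z)=z-\log(1+z)$. Telescoping gives
\begin{equation}\label{eq:split}
L_{n,j}=(n-1)\log S_{n,j}+\sum_{i=k_0}^{n-1}i\,\psi\Big(\frac{X_{i+1,j}}{S_{i,j}}\Big)
-(k_0-1)\log S_{k_0,j}.
\end{equation}
The first term rewards accuracy. The second penalizes errors that are large relative to the candidate's own record. An outlier is shared by all candidates, so the second term penalizes most the candidate with the best record. Our theorems describe the competition between these two terms.

\subsection{Conditions}

\noindent{\bf Condition 1.} The $\epsilon_i$ are i.i.d.\ $t_\nu$. The vectors $u_i$ are i.i.d., bounded, and independent of the errors. The starting time satisfies $i_0>\max(1,\nu)$.

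\medskip
The weights are invariant under a common rescaling of errors and deviations, so taking the error scale to be one loses nothing. Let $v_j=Eu_{1,j}^2$. Put $\gamma_j=v_j$ if $p=2$, and $\gamma_j=E(|\epsilon_1+u_{1,j}|-|\epsilon_1|)$ if $p=1$.

\medskip
\noindent{\bf Condition 2.} $v_1<\dots<v_J$ and $\gamma_1<\dots<\gamma_J$.

\medskip
So candidate $1$ is the best and candidate $J$ is the worst. Condition 2 holds, for example, if the $|u_{1,j}|$ have distinct laws and increase stochastically in $j$. Constant deviations are allowed. Both conditions are assumed throughout.

The cumulative excess risk is
\[
R_n=\sum_{i=i_0}^n\big(E(m_i-\hat y_i)^2-v_1\big).
\]
Since $W_i$ is independent of $u_i$, we have $E(m_i-\hat y_i)^2=EQ(W_i)$ with $Q(w)=E\langle w,u_1\rangle^2$. Finally, define $c>0$ by $\Pr(|\epsilon_1|^p>x)\sim cx^{-\beta}$.

\subsection{Exact Risk When $\beta\ge1$}

For $\beta>1$, let $\mu_j=EX_{1,j}$, so that $\mu_1<\dots<\mu_J$. For $0<t<1$ and $x>0$ put
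\[
\Phi_{t,x}(\mu)=\log(\mu+x)+t\,\psi\Big(\frac{x}{t\mu}\Big),\qquad
j(t,x)=\arg\min_{1\le j\le J}\Phi_{t,x}(\mu_j).
\]
The minimizer is unique for almost every $(t,x)$. Define
\[
r_n=cn^{1-\beta},\qquad
K_j=\int_0^1\!\!\int_0^\infty 1\{j(t,x)=j\}\,\beta x^{-\beta-1}\,dx\,dt\quad(j\ge2).
\]
For $\beta=1$, let $\tau=(\sqrt5-1)/2$ and define
\[
r_n=\frac1{\log n},\qquad K_J=2-\frac\tau2+\log\tau=1.2097\ldots,\qquad K_j=0\quad(1<j<J).
\]

\begin{theorem}
Let $\beta\ge1$. For every Lipschitz function $F$ on the simplex,
\[
\frac{EF(W_n)-F(\ee_1)}{r_n}\longrightarrow\sum_{j=2}^JK_j\big(F(\ee_j)-F(\ee_1)\big).
\]
If $\beta>1$, then $0<K_j<\infty$ for every $j\ge2$. With $\Lambda=\sum_{j\ge2}K_j(v_j-v_1)>0$, the sequence $R_n$ is bounded if $\beta>2$, and otherwise
\[
R_n\sim\begin{cases}
c\Lambda\log n,&\beta=2,\\
c\Lambda\,n^{2-\beta}/(2-\beta),&1<\beta<2,\\
\Lambda\,n/\log n,&\beta=1.
\end{cases}
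\]
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Under $t_3$ errors, $c=4\sqrt3/\pi$. The $L_2$-AFTER then has $R_n\sim(8\sqrt3/\pi)\Lambda\sqrt n$, although the variance is finite and every scale estimate converges. The $L_1$-AFTER has bounded $R_n$. This ordering agrees with the $t_3$ simulations of Cheng, Wang and Yang (2015), which use fitted candidates and short samples.
\item The case $\beta=1$ covers the $L_2$-AFTER under $t_2$ errors and the $L_1$-AFTER under Cauchy errors. Here $EW_{n,J}\sim K_J/\log n$, regardless of the number of candidates and the gaps between them.
\end{enumerate}

\subsection{Reversal of the Ranking When $\beta<1$}

Let $Z$ be the stable subordinator with $Ee^{-\lambda Z_t}=e^{-t\lambda^\beta}$, and let $\Delta Z_t=Z_t-Z_{t-}$. Put
\[
T=\sum_{0<t\le1}\frac{t^2(\Delta Z_t)^2}{Z_{t-}^2Z_t}-\frac1{Z_1},\qquad \Pi(\beta)=\Pr(T>0).
\]

\begin{theorem}
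Let $1/2<\beta<1$. Then $W_n$ converges in distribution to a vector that equals $\ee_J$ with probability $\Pi(\beta)$ and $\ee_1$ with probability $1-\Pi(\beta)$. Consequently,
\[
R_n/n\to\Pi(\beta)(v_J-v_1).
\]
The function $\Pi$ is continuous on $(1/2,1)$ and takes values in $(0,1)$. It tends to $0$ as $\beta\uparrow1$ and to $1$ as $\beta\downarrow1/2$.
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item If a new and still worse candidate is added, it takes over the whole probability $\Pi(\beta)$. Also, for $\beta$ near $1/2$ the limiting risk exceeds that of the simple average, which is at most $J^{-1}\sum_jv_j$.
\item For the convergence of the weights, the proof uses only one property of the candidates: $n^{-1}\sum_{i\le n}(X_{i,j}-|\epsilon_i|^p)\to\gamma_j$ almost surely. It therefore applies also to candidates that depend on past data and have this property.
\item The failure is caused by the second term of (\ref{eq:split}). For every $\beta>1/2$ we have $S_{n,j}-S_{n,1}\sim(\gamma_j-\gamma_1)n$ for $j\ge2$, and $S_{n,1}=o(n^2)$ by the Marcinkiewicz--Zygmund law, both almost surely. Hence weights proportional to $w_jS_{n,j}^{-n/p}$ converge almost surely to $\ee_1$.
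\end{enumerate}

The Cauchy case of the $L_2$-AFTER needs one more definition. Let $\Gamma_l$ be the arrival times of a unit Poisson process and let $\sigma_l$ be i.i.d.\ fair signs, the sequences $(\Gamma_l)$, $(\sigma_l)$ and $(u_l)$ being independent. With $\zeta_l=2/(\pi\Gamma_l)$, set
\[
H_j=\frac{v_j+2\sum_l\sigma_l\zeta_lu_{l,j}}{\big(\sum_l\zeta_l^2\big)^2},\qquad
\kappa^\pm_{jk}=E\sqrt{\max\{\pm(H_j-H_k),0\}}.
\]

\begin{theorem}
\begin{enumerate}
\item[(i)] If $p=1$ and $\nu=1/2$, then $W_n\to\ee_J$ almost surely.
\item[(ii)] If $p=2$ and $\nu=1$, then $W_n$ converges in distribution to a random vertex, and for all $j>k$,
\[
\Pr(W_{n,j}>W_{n,k})\to\frac2\pi\arctan\frac{\kappa_{jk}^+}{\kappa_{jk}^-}\in\Big(\frac12,1\Big).
\]
\item[(iii)] If $\beta<1/2$, then $W_n$ converges almost surely to a vector whose coordinates are all positive.
\end{enumerate}
\end{theorem}

The vertex in (ii) marks the largest coordinate of a $1/2$-stable vector, whose law is given in (\ref{eq:xi}) below.

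\section{$t$-AFTER and $g$-AFTER}

\subsection{The Methods}

Let $f_\nu$ be the $t_\nu$ density and let $\Omega=\{\nu_1,\dots,\nu_K\}$ be a pool of degrees of freedom. The $t$-AFTER takes $W_{n+1,j}$ proportional to
\[
\sum_{k=1}^Kw_{j,k}\prod_{i=i_0}^n\frac1{\hat s_{i,j,k}}
f_{\nu_k}\Big(\frac{y_i-\hat y_{i,j}}{\hat s_{i,j,k}}\Big),\qquad w_{j,k}>0.
\]
We use the scale estimates from the numerical work of Cheng, Wang and Yang (2015). That is, $\hat s_{i,j,k}$ is the median of the past absolute errors of candidate $j$, divided by the median of $|t_{\nu_k}|$. The $g$-AFTER adds fixed multiples of the normal and double-exponential likelihoods to this sum.

\subsection{A Risk Bound}

The $g$-AFTER contains the two methods of section 2, so it could conceivably inherit their behavior. In the correctly specified case it does not.

\begin{theorem}
Suppose that $\nu\in\Omega$ and $u_{i,1}=0$. For both the $t$-AFTER and the $g$-AFTER there are constants $C,c'>0$ such that
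\[
E(1-W_{n,1})\le C\exp(-c'n/\log n).
\]
In particular, $R_n$ is bounded.
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Theorems 1--3 also apply when $u_{i,1}=0$. With $\Omega=\{1,3\}$, the newer methods have bounded $R_n$ on the same data for which the $L_2$-AFTER has $R_n\asymp\sqrt n$ (if $\nu=3$) or $R_n\asymp n$ (if $\nu=1$).
\item The squared-error bounds of Cheng, Wang and Yang (2015) allow more general candidates. They require $\nu>2$ and almost sure bounds on the scale estimates, neither of which is needed here.
\end{enumerate}

\section{Conclusions}

When each candidate is scored with its own estimated scale and a light-tailed likelihood, past inaccuracy protects it against outliers. The strength of this effect is governed by $\nu/p$. It makes the cumulative excess risk unbounded at $\nu/p=2$, destroys consistency below $1$, and favors the worse candidates at $1/2$. Below $1/2$ the weights stop moving. Our results are asymptotic, with the candidates held fixed. We have not treated dependent errors or variance estimates centered at the sample mean.

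\section*{Appendix}

We add a fictitious candidate $j=0$ with $u_{i,0}=0$, and write
\begin{gather*}
X_i=X_{i,0},\qquad S_i=S_{i,0},\qquad a_i=i/S_i,\\
D_{i,j}=S_{i,j}-S_i,\qquad \rho_{i,j}=D_{i,j}/S_i,\qquad M_{n,j}=L_{n,j}-L_{n,0}.
\end{gather*}
Then $W_{n+1,j}\propto w_je^{-M_{n,j}/p}$. By (\ref{eq:L}),
\begin{equation}\label{eq:inc}
M_{i+1,j}-M_{i,j}=\log(1+\rho_{i,j})+\frac{i(D_{i+1,j}-D_{i,j})}{S_{i,j}}
-X_{i+1}\frac{iD_{i,j}}{S_iS_{i,j}}.
\end{equation}
Put
\[
A_{m,n}=\sum_{i=m}^{n-1}a_i,\qquad B_{m,n}=\sum_{i=m}^{n-1}a_i^2X_{i+1},\qquad
A_n=A_{k_0,n},\qquad B_n=B_{k_0,n}.
\]
The positive constants $C$ and $c'$ may change from line to line. The imaginary unit is $\iota$.

\subsection*{A.1}

We use the inequalities of Doob, Rosenthal and von Bahr--Esseen, and the following standard facts.

\begin{itemize}
\item Fact 1: For each $j$, $\Pr(X_{1,j}>x)\sim cx^{-\beta}$ and $\Pr(X_{1,j}\le x)\le Cx^{1/p}$. Hence $ES_{k,j}^{-q}<\infty$ for $0<q<k/p$. By exchangeability and convexity, $(i/S_{i,j})^q$, $i\ge k$, is then a reverse submartingale. So its means are bounded, and $\Pr(\sup_{i\ge k}i/S_{i,j}>x)\le Cx^{-q}$.

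\item Fact 2: $\Pr(S_{n,j}>y)\le nE(X_{1,j}\wedge y)/y$. If $\beta<1$, it follows that $E(S_n/n^{1/\beta})^q$ is bounded for $0<q<\beta$. In that case, for any $q>0$, $E(S_n/n^{1/\beta})^{-q}$ is also bounded over $n>pq$. To see this, use $\Gamma(q)ES_n^{-q}=\int_0^\infty\lambda^{q-1}(Ee^{-\lambda X_1})^nd\lambda$. The Laplace transform is at most $e^{-c'\lambda^\beta}$ for $\lambda\le1$ and at most $\min(e^{-c'},C\lambda^{-1/p})$ for $\lambda\ge1$.

\item Fact 3: If $\beta\le1$, then $a_i\to0$ almost surely. Minkowski's inequality gives $|S_{i,j}^{1/p}-S_i^{1/p}|\le Ci^{1/p}$, so also $\rho_{i,j}\to0$ almost surely.

\item Fact 4: For i.i.d.\ $Y_l\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\Pr\Big(\sum_{l\le i}Y_l\le(1-\eta)iEY_1\Big)\le\exp\Big(-\frac{\eta^2i(EY_1)^2}{2EY_1^2}\Big).
\]

\item Fact 5: If $\beta<1$ and $\alpha_n=(c\Gamma(1-\beta)n)^{1/\beta}$, then $S_{\lfloor nt\rfloor}/\alpha_n\Rightarrow Z_t$ in the Skorokhod $J_1$ topology. Each $Z_t$, $t>0$, has a positive density on $(0,\infty)$, and $EZ_1^q=\Gamma(1-q/\beta)/\Gamma(1-q)$ for $q<\beta$. The law of the process $Z$ is weakly continuous in $\beta\in(0,1]$, with $Z_t=t$ at $\beta=1$.

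\item Fact 6 (L\'evy's extension of the Borel--Cantelli lemma): If $0\le Y_i\le K$ is adapted to $(\mathcal F_i)$, then $\sum_{i\le n}Y_i\big/\sum_{i\le n}E(Y_i\mid\mathcal F_{i-1})\to1$ almost surely on the event that the denominator diverges.

\item Fact 7 (the principle of conditioning; Jakubowski, 1986): If $Y_{n,i}$ is an adapted array and $\prod_iE(e^{\iota Y_{n,i}}\mid\mathcal F_{i-1})$ converges in probability to a constant $z\ne0$, then $E\exp(\iota\sum_iY_{n,i})\to z$.
\end{itemize}

\subsection*{A.2}

The first lemma is deterministic. It shows that the candidates enter the weights, to first order, only through the numbers $\gamma_j$.

\begin{lemma}
Let $m\ge k_0$, $n\ge2m$ and $0<\eta\le1/2$. Suppose that $|D_{i,j}-\gamma_ji|\le\eta i$ and $|\rho_{i,j}|\le\eta$ for $m\le i\le n$. Then
\[
\big|M_{n,j}-M_{m,j}-\gamma_j(2A_{m,n}-B_{m,n})\big|\le C\eta(A_{m,n}+B_{m,n}),
\]
where $C$ depends only on $\gamma_j$.
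\end{lemma}

\begin{proof}
We have $\rho_{i,j}=(\gamma_j+O(\eta))a_i$. So the first term of (\ref{eq:inc}) is $(\gamma_j+O(\eta))a_i$, and the third is $-(\gamma_j+O(\eta))a_i^2X_{i+1}$.

Put $\tilde a_i=i/S_{i,j}=(1+O(\eta))a_i$ and $d_i=D_{i,j}-\gamma_ji$. The second term is $\gamma_j\tilde a_i+\tilde a_i(d_{i+1}-d_i)$. It remains to bound
\begin{equation}\label{eq:abel}
\sum_{i=m}^{n-1}\tilde a_i(d_{i+1}-d_i)
=\tilde a_nd_n-\tilde a_md_m-\sum_{i=m}^{n-1}d_{i+1}(\tilde a_{i+1}-\tilde a_i).
\end{equation}
Here $|\tilde a_{i+1}-\tilde a_i|\le S_{i,j}^{-1}+i(S_{i,j}^{-1}-S_{i+1,j}^{-1})$. A second summation by parts gives
\[
\sum_{i=m}^{n-1}i(i+1)\big(S_{i,j}^{-1}-S_{i+1,j}^{-1}\big)\le\frac{m^2}{S_{m,j}}+2\sum_{i=m}^{n-1}\tilde a_i .
\]
Since $|d_i|\le\eta i$, the absolute value of (\ref{eq:abel}) is at most $C\eta(n^2/S_n+m^2/S_m+A_{m,n})$. Finally, $A_{m,n}\ge n^2/(4S_n)\ge m^2/S_n$ and $B_{m,n}\ge m^2(S_m^{-1}-S_n^{-1})$. These inequalities bound the two boundary terms as required.
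\end{proof}

Suppose that $1/2<\beta<1$, or that $p=1$ and $\beta=1/2$. Then $X_{1,j}-X_1$ is integrable with mean $\gamma_j$, so $D_{i,j}/i\to\gamma_j$ almost surely. Moreover, $A_{n,2n}\ge n^2/S_{2n}$ and $S_{2n}/n^2$ is tight. Hence $\Pr(A_{n,2n}\to0)=0$, and so $A_n\to\infty$ almost surely. Lemma 1 and Fact 3 now give, in these cases,
\begin{equation}\label{eq:lin}
M_{n,j}=\gamma_j(2A_n-B_n)+o(A_n+B_n)\quad\text{almost surely}.
\end{equation}

The second lemma concerns $\beta\ge1$. If $\beta>1$, let $b_n=n$ and $m=\lceil\log^2n\rceil$. If $\beta=1$, let $b_n=cn\log n$, $m=\lceil n/\log^{13}n\rceil$, and $\mu_j=1$ for all $j$. In both cases $n\Pr(X_1>xb_n)\sim x^{-\beta}r_n$. For $0<\eta<1$, let $G_n(\eta)$ be the event that the following hold for all $0\le j\le J$:
\begin{enumerate}
\item[(a)] $S_{i,j}\ge(1-\eta)\mu_jb_ni/n$ for $m\le i\le n$;
\item[(b)] $S_{i,j}\le b_n(\mu_ji/n+\eta)$ for $i\le n$;
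\item[(c)] $|L_{m,j}|\le\eta n^2/b_n$;
\item[(d)] if $\beta=1$, then $|D_{i,j}-\gamma_ji|\le\eta i$ for $m\le i\le n$, where $\gamma_0=0$.
\end{enumerate}

\begin{lemma}
There is a constant $C_\eta$ such that, for each fixed $\delta\in(0,1)$,
\[
\Pr\Big(G_n(\eta)^c,\ \max_{i\le n}X_i\le\delta b_n\Big)\le(C_\eta\delta+o(1))\,r_n .
\]
In particular, $\Pr(G_n(\eta))\to1$.
\end{lemma}

\begin{proof}
(a) Apply Fact 4, with $\eta/2$, to $X_{l,j}\wedge K$. If $\beta>1$, take $K$ to be a large constant. If $\beta=1$, take $K=m$; the mean is then asymptotic to $c\log n$ and the second moment is $O(m)$. In both cases (a) fails with probability at most $Cne^{-c'\log^2n}=o(r_n)$.

(b) For large $n$, the event $\max_iX_i\le\delta b_n$ implies $X_{i,j}=Y_i:=X_{i,j}\wedge2\delta b_n$ for all $i\le n$. Also $nEY_1/b_n\to\mu_j$. By the inequalities of Doob and Rosenthal with exponent $k\ge\beta+1$, the probability that this event occurs and (b) fails is at most
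\[
C_\eta\Big(\frac{nEY_1^k}{b_n^k}+\Big(\frac{nEY_1^2}{b_n^2}\Big)^{k/2}\Big).
\]
The first term in the bracket is at most $C\delta^{k-\beta}r_n\le C\delta r_n$. The ratio $nEY_1^2/b_n^2$ is $O(1/\log n)$ if $\beta=1$ and $O(n^{-c'})$ if $\beta>1$. So the second term is $o(r_n)$ for a large fixed $k$.

(c) Let $\beta>1$. By Condition 1 we can choose $q$ with $\beta-1<q<\min(\beta,k_0/p)$. We have
\[
|L_{m,j}|\le mS_{m,j}+\sum_{i=k_0}^{m-1}(1+X_{i+1,j})\frac{i}{S_{i,j}}.
\]
By Fact 1 and independence, the $q$-th moment of the right side is at most a power of $\log n$. Markov's inequality gives failure probability $n^{-q+o(1)}=o(r_n)$.

Let $\beta=1$. By Fact 1 with $q=1/4$ and by Fact 2, we have $\sup_ii/S_{i,j}\le\log^8n$ and $S_{m,j}\le m\log^3n$, except with probability $O(\log^{-2}n)$. On that event $|L_{m,j}|=O(m\log^{11}n)=o(n/\log n)$.

(d) The variable $X_{1,j}-X_1$ has a finite moment of order $3/2$, and $D_{i,j}/i$ is a reverse martingale. By the inequalities of Doob and von Bahr--Esseen, (d) fails with probability $O(m^{-1/3})=o(r_n)$.
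\end{proof}

\subsection*{A.3}

Here we prove Theorem 1. The argument follows the single-big-jump principle for heavy-tailed sums (see Nagaev, 1979). We may assume that $F(\ee_1)=0$.

\medskip\noindent{\it Step 1: on a typical path the best candidate wins.}
Work on $G_n(\eta)$, with $\eta$ small and $n$ large.

Let $\beta>1$. By (a), (b) and $\log(1+x)\le\sqrt x$,
\[
\sum_{i=m}^{n-1}\log\frac{S_{i,j}}{\mu_ji}=O(\sqrt\eta\,n),\qquad
\frac{S_{n,j}-S_{\lceil\sqrt\eta n\rceil,j}}{\mu_j+\sqrt\eta}
\le\sum_{i=m}^{n-1}\frac{iX_{i+1,j}}{S_{i,j}}\le\frac{S_{n,j}}{(1-\eta)\mu_j}.
\]
Both bounds on the last sum equal $n(1+O(\sqrt\eta))$. Together with (c), this gives $L_{n,j}-L_{n,1}=n\log(\mu_j/\mu_1)+O(\sqrt\eta\,n)$.

Let $\beta=1$. By (a) and (d), $\rho_{i,j}=O(1/\log n)$ for $m\le i\le n$, so Lemma 1 applies. By (a) and (b),
\[
A_{m,n}=(1+O(\sqrt\eta))\frac{n^2}{b_n},\qquad B_{m,n}\le\frac{1+\eta}{(1-\eta)^2}\,\frac{n^2}{b_n}.
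\]
Together with (c), this gives $L_{n,j}-L_{n,1}\ge(\gamma_j-\gamma_1-C\sqrt\eta)n^2/b_n$.

In both cases we can therefore fix $\eta_0$ such that $|F(W_{n+1})|\le Ce^{-c'n/\log n}=o(r_n)$ on $G_n(\eta_0)$.

\medskip\noindent{\it Step 2: the effect of one large error.}
Let $I/n\to t\in(0,1)$ and $x_n\to x>0$. Replace $\epsilon_I$ by $\pm(x_nb_n)^{1/p}$. This increases each $S_{i,j}$ with $i\ge I$ by $(x+o_P(1))b_n$.

Let $\beta>1$. For the unmodified sequence, $S_{i,j}/i\to\mu_j$ and $X_{i,j}/i\to0$ almost surely. Hence $\sum_{i<n}i(X_{i+1,j}/S_{i,j})^2=o(n)$. Since $\psi(z)\le z^2/2$, the terms of the sum in (\ref{eq:split}) with $i\ne I-1$ contribute $o_P(n)$ after the modification. Therefore
\[
L_{n,j}=(n-1)\log n+n\Phi_{t,x}(\mu_j)+o_P(n).
\]
For $j\neq k$ and fixed $t$, the function $x\mapsto\Phi_{t,x}(\mu_j)-\Phi_{t,x}(\mu_k)$ is analytic and has a nonzero limit at $0$. So ties form a null set. Off this set, $W_{n+1}\to\ee_{j(t,x)}$ in probability.

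To locate the winner, note that
\[
\Phi_{t,x}'(\mu)=\frac1{\mu+x}-\frac{x^2}{\mu^2(t\mu+x)}
\]
has the sign of $t+z-z^2-z^3$ at $z=x/\mu$. The equation $z^3+z^2-z=t$ has a unique positive root $z(t)$, which increases from $\tau$ to $1$ as $t$ runs over $(0,1)$. Thus $\Phi_{t,x}$ strictly decreases up to $x/z(t)$ and then strictly increases. It follows that $j(t,x)=1$ for $x<\tau\mu_1$, and that $j(t,x)=j$ near the curve $x=z(t)\mu_j$. This proves $0<K_j<\infty$.

Now let $\beta=1$. For every $\eta$, the unmodified sequence lies in $G_n(\eta)$ with probability tending to one. With probability tending to one, the modification preserves (a) and (c). It changes $D_{i,j}$ by $O_P(\sqrt{b_n})=o_P(n)$, so it also preserves (d) with $2\eta$ in place of $\eta$. Moreover,
\[
S_i/b_n=i/n+x1\{i\ge I\}+o_P(1)\quad\text{uniformly in }i\le n,
\]
and $a_ib_n/n\le(1-\eta)^{-1}$ for $i\ge m$ by (a). Hence, in probability,
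\[
\frac{b_n}{n^2}A_{m,n}\to t+\int_t^1\frac{s\,ds}{s+x},\qquad
\frac{b_n}{n^2}B_{m,n}\to t+x+\int_t^1\frac{s^2\,ds}{(s+x)^2}.
\]
The summand $x$ comes from the term $i=I-1$. Since $\eta$ is arbitrary, Lemma 1 yields
\[
\frac{b_n}{n^2}M_{n,j}\to\gamma_j\Big(\frac1{1+x}-\frac{x^2}{t+x}\Big)\quad\text{in probability}.
\]
So $W_{n+1}\to\ee_{j(t,x)}$, where we now set $j(t,x)=1$ for $x<z(t)$ and $j(t,x)=J$ for $x>z(t)$. The integral that defined $K_J$ for $\beta>1$ becomes
\[
\int_0^1\frac{dt}{z(t)}=\int_\tau^1\frac{3z^2+2z-1}{z}\,dz=2-\frac\tau2+\log\tau .
\]

\medskip\noindent{\it Step 3: averaging over the large error.}
Fix $0<\delta<\min(1,\tau\mu_1)$, and let $N$ count the $i\le n$ with $X_i>\delta b_n$. By Step 1 and Lemma 2,
\[
\big|E[F(W_{n+1})1\{N=0\}]\big|\le(C\delta+o(1))r_n,
\]
with $C$ independent of $\delta$. Next, $|1\{N\ge1\}-N|\le N(N-1)$, and the right side has mean $O(r_n^2)$. With $I$ independent and uniform on $\{1,\dots,n\}$, this gives
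\[
E[F(W_{n+1})1\{N\ge1\}]=n\Pr(X_1>\delta b_n)\,E\big[F(W_{n+1})\mid X_I>\delta b_n\big]+O(r_n^2).
\]
Under the conditioning, all variables other than $\epsilon_I$ keep their law. The pair $(I/n,X_I/b_n)$ converges to the law with density $\delta^\beta\beta x^{-\beta-1}$ on $(0,1)\times(\delta,\infty)$. By Step 2 and the extended continuous mapping theorem, the last display divided by $r_n$ tends to
\[
\int_0^1\!\!\int_\delta^\infty F(\ee_{j(t,x)})\,\beta x^{-\beta-1}dx\,dt=\sum_{j\ge2}K_jF(\ee_j).
\]
Letting $\delta\to0$ proves the first assertion, because $r_{n+1}\sim r_n$. The statements about $R_n$ follow by taking $F=Q-v_1$ and summing over time. \qed

\subsection*{A.4}

Here we prove Theorem 2. Define
\[
\cA_s=\int_0^s\frac{t\,dt}{Z_t},\qquad \cB_s=\int_{(0,s]}\frac{t^2\,dZ_t}{Z_{t-}^2}.
\]

\noindent{\it Step 1: convergence.}
We have $A_{m,2m}+B_{m,2m}\le4m^2S_{2m}/S_m^2$. Take $q=1/10$. By Fact 2 and the Cauchy--Schwarz inequality, the $q$-th moment of this bound is at most $Cm^{q(2-1/\beta)}$. The same argument applies to $Z$. Summing over dyadic blocks gives
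\begin{equation}\label{eq:early}
E(A_n+B_n)^q\le Cn^{q(2-1/\beta)},\qquad E(\cA_s+\cB_s)^q\le Cs^{q(2-1/\beta)}.
\end{equation}
By Fact 5, the second constant is uniform over $\beta\in[\beta_0,1]$ for any $\beta_0>1/2$.

Fix $0<s<1$. On nondecreasing paths $y$, consider the functionals $\int_s^1t\,dt/y(t)$ and $\int_{(s,1]}t^2dy(t)/y(t-)^2$. They are $J_1$-continuous at every $y$ that is continuous at $s$ and $1$ and has $y(s)>0$. Indeed, after a time change the paths and the integrands converge uniformly. The total variations stay bounded, and the limiting integrand is a uniform limit of step functions.

By Fact 5, $(\alpha_n/n^2)(A_{\lfloor sn\rfloor,n},B_{\lfloor sn\rfloor,n})\Rightarrow(\cA_1-\cA_s,\cB_1-\cB_s)$. By (\ref{eq:early}) we may let $s\to0$, so $(\alpha_n/n^2)(A_n,B_n)\Rightarrow(\cA_1,\cB_1)$.

Integration by parts gives
\begin{equation}\label{eq:Ts}
T_s:=\sum_{s<t\le1}\frac{t^2(\Delta Z_t)^2}{Z_{t-}^2Z_t}-\frac1{Z_1}
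=\int_{(s,1]}\frac{t^2\,dZ_t}{Z_{t-}^2}-2\int_s^1\frac{t\,dt}{Z_t}-\frac{s^2}{Z_s}.
\end{equation}
Since $s^2/Z_s\le2\cA_s\to0$, we obtain $T=\cB_1-2\cA_1$, which is finite. By (\ref{eq:lin}),
\begin{equation}\label{eq:conv}
\frac{\alpha_n}{n^2}(M_{n,1},\dots,M_{n,J})\Rightarrow-T\,(\gamma_1,\dots,\gamma_J).
\end{equation}

\noindent{\it Step 2: the sign of $T$.}
Consider the event that $Z$ has a jump larger than $1/k$ in $(0,1]$. Let $t_0$ and $x$ be the time and size of the first such jump, and let $Z'$ be the path with that jump removed. Given $(t_0,Z')$, the size $x$ has a positive density on $(1/k,\infty)$, and
\[
T=\text{const}+\frac{t_0^2\,x}{(Z'_{t_0})^2}
+\int_{(t_0,1]}\frac{t^2\,dZ'_t}{(Z'_{t-}+x)^2}-2\int_{t_0}^1\frac{t\,dt}{Z'_t+x}.
\]
This is an analytic function of $x>0$ that tends to $+\infty$ as $x\to\infty$. Hence $\Pr(T>0)>0$, and $T\ne0$ almost surely on the event. Letting $k\to\infty$ gives $\Pr(T=0)=0$. Since $n^2/\alpha_n\to\infty$, (\ref{eq:conv}) now gives the limit law of $W_n$. The limit of $R_n/n$ follows because $Q$ is bounded and continuous.

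To see that $\Pr(T<0)>0$, let $U_s=\sum_{t\le s}t^2(\Delta Z_t)^2/(Z_{t-}^2Z_t)$. For a large fixed $K$ and every $s>1$, the event
\[
\{U_1\le K,\ \ 1/K\le Z_1\le K,\ \ Z_s-Z_1\le1/s\}
\]
has positive probability. On it, $U_s\le K+K^3$ and $s^2/Z_s\ge s^2/(K+1)$. So for large $s$, the variable $U_s-s^2/Z_s$ is negative with positive probability. By scaling it has the law of $s^{2-1/\beta}T$.

\medskip\noindent{\it Step 3: dependence on $\beta$.}
By Fact 5 and the uniformity in (\ref{eq:early}), the law of $\cB_1-2\cA_1$ is weakly continuous in $\beta\in(1/2,1]$. It has no atom at $0$, and at $\beta=1$ it is the point mass at $-1$. So $\Pi$ is continuous and $\Pi(1-)=0$.

By (\ref{eq:Ts}), the law of $T_s$ is weakly continuous in $\beta$ also at $1/2$. Since $T\ge T_s$, we get $\liminf_{\beta\downarrow1/2}\Pi(\beta)\ge\Pr_{\beta=1/2}(T_s>0)$ for every $s$. At $\beta=1/2$, the contributions of the intervals $(2^{-k-1},2^{-k}]$ to the sum in (\ref{eq:Ts}) are strictly positive, and by scaling they are identically distributed. Such a sequence tends to zero with probability zero. Hence $T_s\to\infty$ almost surely as $s\to0$, and $\Pi(\frac12+)=1$. \qed

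\subsection*{A.5}

Here we prove Theorem 3. Let $\mathcal F_i$ be generated by $\epsilon_1,\dots,\epsilon_i$ and all the $u_l$.

\medskip\noindent{\it Part (i).}
Fix $K>0$. Since $a_i\to0$,
\[
E\big(a_i^2X_{i+1}\wedge K\mid\mathcal F_i\big)=a_i^2\int_0^{K/a_i^2}\Pr(X_1>x)\,dx\sim2c\sqrt K\,a_i .
\]
We showed in A.2 that $A_n\to\infty$. Fact 6 therefore gives $\liminf B_n/A_n\ge2c\sqrt K$ almost surely. As $K$ is arbitrary, $B_n/A_n\to\infty$. By (\ref{eq:lin}), $M_{n,j}=-(\gamma_j+o(1))B_n$ with $B_n\to\infty$, so $W_n\to\ee_J$.

\medskip\noindent{\it Part (ii).}
Averaging over the signs of the errors gives $E(|D_{i,j}|\mid S_i)\le C(\sqrt{S_i}+i)$. By Fact 2, for $i\ge5$,
\begin{equation}\label{eq:mom}
Ea_i+E|\rho_{i,j}|\le C/i,\qquad E|H^{(i)}_j|\le C,\qquad\text{where }H^{(i)}_j=i^3D_{i,j}/S_i^2 .
\end{equation}

We first show that the first two terms of (\ref{eq:inc}) sum to $O_P(\log n)$. Here $D_{i+1,j}-D_{i,j}=u_{i+1,j}^2+2u_{i+1,j}\epsilon_{i+1}$. By (\ref{eq:mom}) and Fact 3, only the sum $\sum_{i<n}h_i\epsilon_{i+1}$ needs attention, where $h_i=2iu_{i+1,j}/S_{i,j}$. The $h_i$ are $\mathcal F_i$-measurable, and $\sum_{i<n}|h_i|=O_P(\log n)$. Stop the sum just before $\sum|h_i|$ exceeds $K\log n$. Then append an independent Cauchy term whose coefficient brings the total of the absolute coefficients to exactly $K\log n$. Successive conditioning in the characteristic function shows that the result is Cauchy with scale $K\log n$. The appended term is $O_P(\log n)$, and early stopping has small probability for large $K$. This proves the claim. Hence
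\begin{equation}\label{eq:main}
-M_{n,j}=\sum_{i=k_0}^{n-1}X_{i+1}\frac{H_j^{(i)}}{i^2(1+\rho_{i,j})}+O_P(\log n).
\end{equation}

Next let $Y_i=(D_{i,1}/i,\dots,D_{i,J}/i,\,S_i/i^2)$. We use the series representation of LePage, Woodroofe and Zinn (1981). The $k$ largest values of $|\epsilon_l|/i$, $l\le i$, converge jointly to $\zeta_1,\dots,\zeta_k$, with independent signs and marks $u_l$. The terms with $|\epsilon_l|\le\delta i$ contribute $O(\delta)$ to the mean of $S_i/i^2$ and to the second moment of $\sum_l\epsilon_lu_{l,j}/i$. Therefore
\[
Y_i\Rightarrow\Big(\big(v_j+2\textstyle\sum_l\sigma_l\zeta_lu_{l,j}\big)_{j\le J},\ \sum_l\zeta_l^2\Big)
\]
in $\mathbb R^J\times(0,\infty)$. In particular $H^{(i)}\Rightarrow H=(H_1,\dots,H_J)$, and $E|H|<\infty$ by (\ref{eq:mom}).

Let $f$ be bounded and Lipschitz, and let $k<l$. Deleting the first $k$ observations from $Y_l$ makes it independent of $Y_k$, and changes $f(Y_l)$ by at most $C\min(1,|Y_k|k/l)$. By tightness, $\mathrm{Cov}(f(Y_k),f(Y_l))\to0$ uniformly as $k/l\to0$. So the variance of $(\log n)^{-1}\sum_{i<n}f(Y_i)/i$ tends to zero.

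Fix $\theta\in\mathbb R^J$ and let $\varphi(z)=(-\iota\langle\theta,z\rangle)^{1/2}$, with the principal square root. The variables $\varphi(H^{(i)})$, $i\ge5$, are bounded in $L^2$, and they are a fixed continuous function of $Y_i$. By tightness they can be approximated in $L^1$, uniformly in $i$, by bounded Lipschitz functions of $Y_i$. Consequently
\begin{equation}\label{eq:logavg}
\frac1{\log n}\sum_{i<n}\frac{\varphi(H^{(i)})}{i}\to E\varphi(H)\quad\text{in probability}.
\end{equation}

Since $\Pr(X_1>x)\sim(2/\pi)x^{-1/2}$, we have
\[
\log Ee^{\iota sX_1}=-\frac2{\sqrt\pi}(-\iota s)^{1/2}+o(|s|^{1/2})\qquad(s\to0).
\]
Divide the sums in (\ref{eq:main}) by $\log^2n$, take the inner product with $\theta$, and apply this expansion to each conditional characteristic function. The coefficient of $X_{i+1}$ in (\ref{eq:main}) equals $i/S_i-i/S_{i,j}$, which is almost surely bounded in $i$. So the arguments tend to zero uniformly. Also $\sum_{i<n}|H^{(i)}|^{1/2}/i=O_P(\log n)$, $\varphi$ is $\frac12$-H\"older, and $\rho_{i,j}\to0$. Hence both the remainders and the factors $1+\rho_{i,j}$ are negligible. By (\ref{eq:logavg}) and Fact 7,
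\begin{equation}\label{eq:xi}
-\frac{(M_{n,1},\dots,M_{n,J})}{\log^2n}\Rightarrow\xi,\qquad
Ee^{\iota\langle\theta,\xi\rangle}=\exp\Big(-\frac2{\sqrt\pi}E(-\iota\langle\theta,H\rangle)^{1/2}\Big).
\end{equation}

If $N$ is standard normal, then $1/(2N^2)$ has characteristic function $\exp(-(-\iota s)^{1/2})$. So $\xi_j-\xi_k$ is distributed as a positive multiple of $(\kappa^+_{jk}/N)^2-(\kappa^-_{jk}/N')^2$, where $N'$ is an independent copy of $N$.

Let $j>k$. The function $z\mapsto\operatorname{sgn}(z)|z|^{1/2}$ is odd and strictly increasing, and $v_j>v_k$. Pairing each sign sequence $(\sigma_l)$ with its negative therefore gives $\kappa^+_{jk}>\kappa^-_{jk}$. Also $\kappa^-_{jk}>0$, because $u_{1,j}\ne u_{1,k}$ with positive probability and $\zeta_1$ is unbounded given the other $\zeta_l$. Thus the coordinates of $\xi$ are almost surely distinct, and
\[
\Pr(\xi_j>\xi_k)=\Pr\big(|N/N'|<\kappa^+_{jk}/\kappa^-_{jk}\big)=\frac2\pi\arctan\frac{\kappa^+_{jk}}{\kappa^-_{jk}}.
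\]
Together with (\ref{eq:xi}), this proves (ii).

\medskip\noindent{\it Part (iii).}
Let $V_n=\sum_{i\le n}|X_{i,j}-X_i|$. Then $V_n\le Cn$ if $p=1$, and $V_n\le C(n+\sum_{i\le n}|\epsilon_i|)$ if $p=2$. By (\ref{eq:inc}) and Fact 3, almost surely for all large $m$,
\[
\sum_{i=m}^{2m-1}|M_{i+1,j}-M_{i,j}|\le C\,mV_{2m}S_{2m}/S_m^2 .
\]
Take $q>0$ small. By Fact 2 and H\"older's inequality, the $q$-th moment of the right side is $O(m^{q(2-1/\nu)})$ if $p=1$ and $O(m^{q(1-1/\nu)})$ if $p=2$. Both exponents are negative when $\beta<1/2$. Summing over dyadic $m$ shows that each $M_{n,j}$ converges almost surely to a finite limit. \qed

\subsection*{A.6}

Here we prove Theorem 4. Write $f=f_\nu$ and $f^n=\prod_{i=i_0}^nf(\epsilon_i)$. Let $l_{n,j}$ be the unnormalized weight of candidate $j$ at time $n+1$. For either method, $l_{n,j}$ is a fixed finite nonnegative combination of products $\prod_ih_i(\epsilon_i+u_{i,j})$, where each $h_i$ is an even density determined by the past.

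For $j\ge2$ we use the usual Hellinger affinity argument. For any even density $h$ and any $u$, symmetry and the Cauchy--Schwarz inequality give
\[
\int\sqrt{h(x+u)f(x)}\,dx\le\tfrac12\Big\|\sqrt{f(\cdot-u)}+\sqrt{f(\cdot+u)}\Big\|_2 .
\]
The right side does not depend on $h$. It is at most $1$, with strict inequality for $u\ne0$. Now $u_{i,j}$ is independent of the past and is nonzero with positive probability. Hence $E(l_{n,j}/f^n)^{1/2}\le Ce^{-\lambda n}$ for some $\lambda>0$, and
\begin{equation}\label{eq:bad}
\Pr(l_{n,j}/f^n>e^{-\lambda n})\le Ce^{-\lambda n/2}.
\end{equation}

For candidate $1$, keep only the component with $\nu_k=\nu$. Let $s_i$ be its scale estimate based on $i$ observations. The derivative of $\log(f(x/s)/s)$ with respect to $\log s$ lies in $[-1,\nu]$, so
\[
l_{n,1}/f^n\ge c'\exp\Big(-(\nu+1)\sum_{i<n}|\log s_i|\Big).
\]
Fix $\eta=\lambda/(4(\nu+1))$ and let $x\ge\eta$. Each of the events $\log s_i>x$ and $\log s_i<-x$ requires at least half of $i$ independent trials to succeed. The success probability $\omega$ is bounded away from $1/2$ from below and decays exponentially in $x$. The Chernoff bound $(4\omega(1-\omega))^{i/2}$ therefore gives $\Pr(|\log s_i|>x)\le2e^{-c'ix}$ for all $x\ge\eta$.

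Apply this with $x_i=\eta+\eta n/(i(1+\log n))$. Since $\sum_{i<n}x_i\le2\eta n$, we obtain $l_{n,1}/f^n\ge c'e^{-\lambda n/2}$, except with probability at most $2n\exp(-c'n/\log n)$. Combining this with (\ref{eq:bad}) gives the bound on $E(1-W_{n,1})$. Finally, $v_1=0$ and $0\le Q(w)\le C(1-w_1)$, so $R_n$ is bounded. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cheng, G., Wang, S. and Yang, Y. (2015). Forecast combination under heavy-tailed errors. arXiv:1508.06359.
\item Dawid, A. P. (1984). Statistical theory: the prequential approach. {\it J. Roy. Statist. Soc. A} 147, 278--292.
\item de Rooij, S. and Gr\"unwald, P. (2005). An empirical study of MDL model selection with infinite parametric complexity. arXiv:cs/0501028.
\item Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026). Heavy tails and predictive ability testing. arXiv:2605.16866.
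\item Gr\"unwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. arXiv:cs/0502004.
\item Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. {\it Bayesian Analysis} 12, 1069--1103.
\item Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. {\it Ann. Probab.} 14, 902--915.
\item LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. {\it Ann. Probab.} 9, 624--632.
\item Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.
\item Nagaev, S. V. (1979). Large deviations of sums of independent random variables. {\it Ann. Probab.} 7, 745--789.
\item Shibukawa, Y. and Ito, S. (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.
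\item Wei, X. and Yang, Y. (2012). Robust forecast combinations. {\it J. Econometrics} 166, 224--236.
\item Yang, Y. (2004). Combining forecasting procedures: some theoretical results. {\it Econometric Theory} 20, 176--222.
\item Zou, H. and Yang, Y. (2004). Combining time series models for forecasting. {\it Int. J. Forecasting} 20, 69--84.
\end{list}

\end{document}
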